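# Exact Thresholds for the Parallel Complexity of Some Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circulation with balanced costs, with fixed ratios, and with fixed forks were proved $\mathcal P$-complete by Cohen and Megiddo. Here these problems are classified, for rational data, under every fixed bound on the treewidth and every restriction on the set of permitted costs or ratios. They are in $\mathcal{NC}$ up to treewidth 2, 1 and 3, respectively. At treewidth 3, 2 and 4, deciding whether a solution exists is $\mathcal P$-complete, even on planar digraphs of bounded bandwidth. Any three distinct costs, any one positive ratio, or any one fork ratio strictly between 0 and 1 suffice for this. The remaining cases amount to finding a directed cycle.

## 1. Introduction

A problem is in $\mathcal{NC}$ if polynomially many processors can solve it in polylogarithmic time. A problem in $\mathcal P$ is *$\mathcal P$-complete* if every problem in $\mathcal P$ reduces to it in logarithmic space. Such a problem is not in $\mathcal{NC}$ unless $\mathcal P=\mathcal{NC}$. Dobkin, Lipton and Reiss [6] showed that linear programming is hard in this sense, and Cohen and Megiddo [3] did the same for the three special cases below.

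All data are rational and written in binary. Digraphs have no loops or parallel edges, but opposite edges are allowed. A *circulation* is a vector $x\ge0$ of edge flows that is conserved at every vertex.

**Problem 1.1** [Balanced Costs] Every edge has a cost $c_e$. Find a circulation $x\ne0$ such that the quantities $c_ex_e$ are also conserved at every vertex.

**Problem 1.2** [Fixed Ratios] Every edge has bounds $0\le\ell_e\le u_e$, and a list of *ties* $x_e=\alpha x_f$ is given, each with its own ratio $\alpha>0$. Find a circulation $x\neq0$ that obeys the bounds and the ties.

**Problem 1.3** [Fixed Forks] Every vertex is either *ordinary* or a *fork*. An out-fork has one entering edge, its *trunk*, and two leaving edges, its *branches*. An in-fork has these directions reversed. Each fork has a ratio $\alpha\in[0,1]$. Find a circulation $x\ne0$ in which the first and second branches of each fork carry $\alpha$ and $1-\alpha$ times the flow of its trunk. In the *bipartite* version, every edge joins a fork and an ordinary vertex.

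The main theorem of [3] (Theorem 1.6 there) makes two assertions. The first is that each of these problems has a strongly polynomial algorithm exactly when linear programming does. Such an algorithm for linear programming has since been given by OpenAI [18] and accelerated by Li, Tang and Fang [14]. The second assertion is that the problems are $\mathcal P$-complete, and this is the one we mainly strengthen.

The hardness proof of [3] reproduces the wiring of an arbitrary circuit, so it gives neither planarity nor a bound on the treewidth. Restrictions of this kind often help. Hagerup, Katajainen, Nishimura and Ragde [9] placed maximum flow in $\mathcal{NC}$ for every fixed treewidth. Cslovjecsek et al. [4] gave fast parallel algorithms for linear programs of bounded treedepth. Dong, Lee and Ye [7] solve linear programs of bounded treewidth approximately in nearly linear sequential time.

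In Sections 2 and 3 we show that the three problems nevertheless stay hard on very narrow planar networks. In Section 4 we give parallel algorithms for all smaller treewidths. Planarity, treewidth and bandwidth refer to the underlying undirected graph. The *bandwidth* is the least $b$ such that, in some numbering of the vertices, the numbers of adjacent vertices differ by at most $b$. Hardness refers to deciding whether a solution exists, while the algorithms also find one. Together these results give the following classification.

**Theorem 1.4** *Fix an integer $k\ge1$ and a nonempty set $D$ of rationals that are legal as costs or ratios for the problem in question. Consider instances promised to have treewidth at most $k$ and all costs or ratios in $D$.*

*(i). Balanced Costs is in $\mathcal{NC}$ if $k\le2$ or $|D|\le2$, and is $\mathcal P$-complete otherwise.*

*(ii). Fixed Ratios is in $\mathcal{NC}$ if $k=1$, and is $\mathcal P$-complete otherwise.*

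*(iii). Fixed Forks and its bipartite version are in $\mathcal{NC}$ if $k\le3$ or $D\subseteq\{0,1\}$, and are $\mathcal P$-complete otherwise.*

*Every $\mathcal P$-complete case remains so on planar digraphs whose bandwidth is bounded by an absolute constant. In (ii), one may also require that $\ell_e=0$ and $u_e=1$ for all $e$, and that tied edges have a common end.*

Thus the hardness needs no long numbers. The costs $-1,0,1$ are enough, and so are forks that split evenly.

Section 5 adds a simpler observation about the first assertion of [3]. For rational data, linear programming feasibility reduces to a single instance of each problem in a linear number of arithmetic operations.

## 2. Superincreasing Knapsack reduces to programs with three registers

A *program* is a sequence of instructions on real registers $r_1,r_2,r_3$. The instructions are:

(i). $r_i\leftarrow2r_i$ and $r_i\leftarrow r_i/2$;

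(ii). $r_j\leftarrow r_j+r_i$ and $r_j\leftarrow r_j-r_i$, where $|i-j|=1$;

(iii). *mix*: choose any $\zeta$ with $0\le\zeta\le r_1-r_2$, and set $(r_1,r_2)\leftarrow(r_1-\zeta,\ r_2+\zeta)$.

A *run* is an execution of the whole program in which the registers stay nonnegative. It is *accepting* if $r_1>0$ at the start, and $r_2=r_3=0$ both at the start and at the end. Positive multiples of runs are runs.

**Theorem 2.1** *It is $\mathcal P$-hard to decide whether a program has an accepting run.*

We reduce from the following problem.

**Proposition 2.2** [Karloff and Ruzzo [11]] *Given in binary an integer $b$ and positive integers $w_1,\dots,w_n$ with $w_i>w_1+\dots+w_{i-1}$ for all $i$, it is $\mathcal P$-complete to decide whether $b$ is the sum of a subset of the $w_i$.*

Let $W=\sum_iw_i$ and $\tau=2b-W$. We may assume that $n\geq 1$ and $|\tau|\le W$. The answer is yes exactly when $\tau$ is a signed sum $\pm w_1\pm\dots\pm w_n$.

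The inequalities in the next proposition describe a deformed cube of the Klee–Minty type [12]. The idea of generating points of a parabola by successive reflections comes from Bogomolov, Fiorini, Maksimenko and Pashkovich [2], who build on Kaibel and Pashkovich [10].

**Proposition 2.3** *The number $\tau$ is a signed sum if and only if there are reals $t_0,\dots,t_n$ with*

$$t_0=0,\quad t_n=\tau,\quad |t_i|\le w_i-t_{i-1}\ \ (1\le i\le n),\quad 2\sum_iw_it_{i-1}=\sum_iw_i^2-\tau^2. \tag{1}$$

*Every solution of (1) has $|t_i|=w_i-t_{i-1}\le W$ for $1\le i\le n$.*

*Proof:* If $t_0=0$ and $t_n=\tau$, then

$$\sum_i\big((w_i-t_{i-1})^2-t_i^2\big)=\sum_iw_i^2-\tau^2-2\sum_iw_it_{i-1}.$$

The inequalities in (1) make each term on the left nonnegative. Given these inequalities, the last equation of (1) therefore holds exactly when all of them are tight. In that case $t_i=\pm(w_i-t_{i-1})$, so by induction $t_i$ is a signed sum of $w_1,\dots,w_i$.

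Conversely, suppose $t_i$ is a signed sum of $w_1,\dots,w_i$. The term $\pm w_i$ determines its sign, so $t_{i-1}=w_i-|t_i|$ is a signed sum of $w_1,\dots,w_{i-1}$. Starting from $t_n=\tau$, we reach $t_0=0$ with every inequality tight. ∎

*Proof of Theorem 2.1:* For an integer $N\ge0$ and $|i-j|=1$, we can perform $r_j\leftarrow r_j\pm Nr_i$ as follows. Scan the bits of $N$ from the lowest. At each bit, add or subtract $r_i$ if the bit is 1, and then double $r_i$. Finally, restore $r_i$ by halving. Since $r_j$ changes monotonically, it stays nonnegative whenever its first and last values are nonnegative.

Let $K$ be the least power of two exceeding $W$, and put

$$Y=KW+\tfrac12\Big(\sum_iw_i^2-\tau^2\Big).$$

This is a nonnegative integer, because $|\tau|\le W$ and $\tau\equiv W\pmod2$. The program has three parts.

1. $r_2\leftarrow r_2+Kr_1$.
2. For $i=1,\dots,n$:
   - $r_3\leftarrow r_3+w_ir_2$; then $r_2\leftarrow r_2-w_ir_1$;
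   - $r_1\leftarrow2Kr_1$; then $r_1\leftarrow r_1-r_2$;
   - mix;
   - $r_1\leftarrow r_1+r_2$; then $r_1\leftarrow r_1/(2K)$.
3. $r_2\leftarrow r_2-(K+\tau-1)r_1$; then $r_3\leftarrow r_3-Yr_2$; then $r_2\leftarrow r_2-r_1$.

It can be written in logarithmic space, since multiplication and iterated addition can.

Start from $(1,0,0)$. Every iteration begins and ends with $r_1=1$. Write $K+t_i$ for the value of $r_2$ after $i$ iterations, so that $t_0=0$. Just before the $i$th mix we have $r_2=K-(w_i-t_{i-1})$ and $r_1=2K-r_2$. The mix therefore permits exactly the values $t_i$ with $|t_i|\le w_i-t_{i-1}$.

The final value of $r_2$ is $t_n-\tau$. If it is zero, the final value of $r_3$ is $\sum_iw_i(K+t_{i-1})-Y$. Hence an accepting run gives a solution of (1).

Conversely, a solution of (1) prescribes the mixes and leads to $r_2=r_3=0$. The registers stay nonnegative because $|t_i|=w_i-t_{i-1}<K$. ∎

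**Remark 2.4** The accepting runs that start from $(1,0,0)$ are the solutions of a banded linear system, of constant bandwidth and with data in $\{0,\pm1,\pm2\}$. Feasibility of such systems is thus $\mathcal P$-complete.

## 3. Programs reduce to planar flow problems

All three flow problems are in $\mathcal P$ by linear programming. For each of them we turn a program into an instance that is solvable exactly when the program has an accepting run.

Each instance is a sequence of pieces taken from a fixed finite list, with edges only between pieces at a bounded distance in the sequence. It therefore has bounded bandwidth and can be produced in logarithmic space. We also use the fact that subdividing edges preserves planarity and any treewidth bound of at least 2.

**Proposition 3.1** *For every rational $\alpha\in(0,1)$, Bipartite Fixed Forks is $\mathcal P$-hard on planar digraphs of treewidth at most 4 and bounded bandwidth in which all ratios equal $\alpha$.*

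*Proof:* We first use ratio $1/2$ and ignore bipartiteness. Draw four parallel directed paths along a cylinder, called tracks $0,1,2,3$ in cyclic order. Track 0 runs backward and the others run forward. Cut the cylinder into slices by *layers*, each consisting of one ordinary vertex per track.

In the first layer, add an edge from track 0 to track 1. In the last layer, add an edge from track 1 to track 0. For $i\geq1$, the flow through a layer vertex on track $i$ represents $r_i$. Conservation forces $r_2=r_3=0$ in the first and last layers.

There are three kinds of slices. In the first two, $i\ne0$ and $j$ is a track next to $i$. If $j=0$, the stated change of $r_j$ is to be ignored.

- *Out$(i,j)$.* Put an out-fork $f$ on track $i$ and an ordinary vertex $m$ on track $j$, and add the edge $(f,m)$. This maps $(r_i,r_j)$ to $(r_i/2,\ r_j+r_i/2)$.

- *In$(i,j)$.* Use instead an in-fork $f$ and the edge $(m,f)$. This maps $(r_i,r_j)$ to $(2r_i,\ r_j-r_i)$.

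- *Spread.* Put ordinary vertices $a,b$, in this order, on track 1. Put an ordinary vertex $m$ and then an out-fork $f$ on track 2. Add an in-fork $g$ and the edges $(a,g),(b,g),(g,m),(f,b)$.

In Spread, let $\zeta$ be the common flow on the branches of $g$. Then $(a,b)$ carries $r_1-\zeta$, and each branch of $f$ carries $r_2/2+\zeta$. So Spread maps $(r_1,r_2)$ to
$$(r_2/2+r_1-\zeta,\ \ r_2/2+\zeta),\qquad\text{for any }0\le\zeta\le r_1.$$

The instructions are simulated as follows. Out$(i,0)$ and In$(i,0)$ halve and double $r_i$ for $i=1,3$. To scale $r_2$, scale $r_1$ and $r_3$ in the opposite way. The result is correct up to a common positive factor, which does not affect acceptance. To add $r_i$ to $r_j$, double $r_i$ and apply Out$(i,j)$. To subtract it, apply In$(i,j)$ and halve $r_i$. A mix is In$(2,1)$ followed by Spread.

An accepting run now gives a nonzero circulation, in which track 0 carries $r_1+r_2+r_3$ through each layer. Conversely, every circulation obeying the forks gives a run. If $r_1=0$ in the first layer, all flows vanish, slice after slice. Thus a nonzero circulation gives an accepting run.

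The drawing has no crossings: in Spread, place $g$ between $a$, $b$ and $m$, and draw $(f,b)$ beyond it. A graph drawn on a cylinder is planar.

For the treewidth, sweep over the ordinary vertices, keeping one current vertex on each track and advancing one track at a time. Each advance defines a bag of five vertices, namely the four current ones and the new one. In Out and In, first advance track $j$ to $m$, and then advance track $i$. In Spread, first advance to $a$ and $m$, then to $b$, and then advance track 2. With this order, the three neighbors of every fork lie in a common bag. Attach to that bag a new one containing the fork and its neighbors.

It remains to obtain ratio $\alpha$ and bipartiteness. We use von Neumann's method for simulating a fair coin [17]. Consider an out-fork with trunk from $u$ and branches to $v,w$. Replace it by three out-forks $f,f',f''$ of ratio $\alpha$, connected as follows.

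- The trunk of $f$ comes from $u$. Its $\alpha$-branch feeds $f'$ and its other branch feeds $f''$, each through a new ordinary vertex.
- The $(1-\alpha)$-branch of $f'$ goes to $v$, and the $\alpha$-branch of $f''$ goes to $w$.
- The remaining two branches return to $u$.

A flow $\lambda$ into $f$ delivers $\alpha(1-\alpha)\lambda$ to each of $v,w$ and returns the rest to $u$, so the net effect is an even split. The replacement is planar, since $u,f',f''$ lie on the outer face of the subdivided cycle $u,f',f,f''$ with chord $uf$. The bags $\{u,v,w,f',f''\}$ and $\{u,f,f',f''\}$ show that the width stays at most 4. For in-forks, reverse all these edges.

Finally, replace each edge between ordinary vertices by an out-fork followed by an in-fork, both of ratio $\alpha$, whose corresponding branches meet at two new ordinary vertices. This is a series-parallel replacement, so it preserves planarity and the width bound. ∎

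**Proposition 3.2** *For any rationals $c_1<c_2<c_3$, Balanced Costs is $\mathcal P$-hard on planar digraphs of treewidth at most 3 and bounded bandwidth with costs in $\{c_1,c_2,c_3\}$.*

*Proof:* The two conservation laws say that the vectors $x_e(1,c_e)$ are conserved. Write $C=(1,c_2)$ as $A+B$, where $A$ and $B$ are positive multiples of $(1,c_1)$ and $(1,c_3)$. According to its cost, an edge has *type* $A$, $B$ or $C$, and it carries an arbitrary nonnegative multiple of its type. Call the multiplier its *amount*. The vectors $A$ and $B$ are linearly independent.

A *block* has an entry $p$, an exit $q$, a hub $z$, and possibly a middle vertex $o$. It is made of *routes*, which are directed paths specified by their sequences of types. Where a route changes from $A$ (resp., $B$) to $C$, it receives an edge of type $B$ (resp., $A$) from $z$. Where it changes from $C$ to $A$ (resp., $B$), it sends an edge of type $B$ (resp., $A$) to $z$. Conservation at the inner vertices of a route holds exactly when all its edges, including these hub edges, have the same amount.

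Suppose that $rA+sB$ enters at $p$, and that $r'A+s'B$ leaves at $q$. Conservation at $p$, $o$ and $q$ gives the following table, where subscripts are amounts.

| Routes | $(r',s')$ |
|---|---|
| $p\to q$: $[A]_r,\ [B]_s$ | $(r,s)$ |
| $p\to q$: $[A,C]_r,\ [B]_s$ | $(r,s+r)$ |
| $p\to q$: $[C,A]_r,\ [B]_{s-r}$ | $(r,s-r)$ |
| $p\to q$: $[A,C,B]_\zeta,\ [A]_{r-s-\zeta},\ [C]_s$ | $(r-\zeta,s+\zeta)$ |
| $p\to q$: $[B]_s$; $\ p\to o$: $[A,C]_r$; $\ o\to q$: $[B,C,A]_r,\ [A]_r$ | $(2r,s)$ |
| $p\to q$: $[B]_s$; $\ p\to o$: $[A,C,B]_{r/2},\ [A]_{r/2}$; $\ o\to q$: $[C,A]_{r/2}$ | $(r/2,s)$ |

The only restriction is that the amounts be nonnegative. Interchanging $A$ and $B$ interchanges the roles of $r$ and $s$. Hence every instruction is performed by a block with $(r,s)=(r_1,r_2)$ or $(r,s)=(r_3,r_2)$.

Insert identity blocks so that the odd-numbered blocks act on $(r_1,r_2)$, the even-numbered blocks act on $(r_3,r_2)$, and the number $L\geq3$ of blocks is odd. Add the following edges whenever their ends exist:

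- $(q_j,p_{j+1})$ of type $B$, and $(q_j,p_{j+2})$ of type $A$;
- two edges $(z_{j+1},z_j)$, of types $A$ and $B$;
- $(z_1,p_1)$ and $(q_L,z_L)$, both of type $A$.

Subdivide parallel edges, keeping their types.

The edges missing at $p_1,p_2,q_{L-1},q_L$ force $r_2=r_3=0$ at the start and at the end. If $(z_1,p_1)$ has amount zero, then every flow vanishes. So a solution gives an accepting run.

Conversely, take an accepting run. Send $(r_1+r_3)A+r_2B$ from $z_{j+1}$ to $z_j$, using the register values after block $j$. Each block as a whole is then balanced. So are all its vertices other than the hub, and hence so is the hub.

For planarity, draw three parallel lines along a cylinder, one for the hubs, one for the odd blocks, and one for the even blocks. Give each block its own slice. In a block, the routes with more than one edge form a single path from $p$ to $q$; in the identity block use $[A]$ for this path. Draw the path on the block's line, and its hub edges in the strip between that line and the hub line. The other routes are noncrossing chords, which we draw in the strip between the odd and even lines. The edges $(q_j,p_{j+1})$ cross that strip between slices. The edges $(z_1,p_1)$ and $(q_L,z_L)$ are drawn as hub edges, and the rest follow the lines.

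For the treewidth, take for $j=1,\dots,L$ the three consecutive bags

$$\{q_{j-2},q_{j-1},z_{j-1},z_j\},\qquad\{q_{j-2},q_{j-1},p_j,z_j\},\qquad\{q_{j-1},p_j,q_j,z_j\},$$

omitting vertices that do not exist. Block $j$ without its hub is series-parallel with terminals $p_j,q_j$. It therefore has a decomposition of width 2 in which some bag contains both terminals. Add $z_j$ to all bags of this decomposition, and attach that bag to the third bag above. ∎

**Proposition 3.3** *For every rational $\alpha>0$, Fixed Ratios is $\mathcal P$-hard on planar digraphs of treewidth at most 2 and bounded bandwidth, with bounds 0 and 1, and with ties of ratio $\alpha$ between edges that have a common end.*

*Proof:* First let $\alpha=1$. A run of a program of length $L$ has states $0,\dots,L$. Take vertices $v_0,\dots,v_{L+1}$. Represent each register of state $j$ by a directed 4-cycle on which $v_j$ and $v_{j+1}$ are opposite and the other two vertices are new. Tie consecutive edges of this cycle. Omit $r_2$ and $r_3$ in states $0$ and $L$, treating them as zero.

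Instruction $j$ is described by a bounded number of equations between two short sums. Each term is a register of state $j-1$ or $j$, or a nonnegative slack that occurs only once.

For each equation take a new vertex $u$. Add a two-edge path from $v_j$ to $u$ for each term on the left, and one from $u$ to $v_j$ for each term on the right. If the term is a register, tie the path to that register's cycle at $v_j$. Conservation at $u$ is precisely the equation, and conservation at $v_j$ then follows.

Up to scaling, the solutions are the accepting runs. Every 2-connected component is a graph $K_{2,m}$, so the digraph is planar and has treewidth at most 2.

For general $\alpha$, consider a tie $x_e=x_f$ at a common end $v$. Attach a new directed triangle at $v$, and let $g$ be one of its edges at $v$. Use the ties $x_e=\alpha x_g$ and $x_f=\alpha x_g$ instead. ∎

## 4. Algorithms for networks of small treewidth

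Below the thresholds for Balanced Costs and Fixed Forks, the two sides of a separator interact through only two real numbers. In subsection 4.1 we solve homogeneous systems with this property. In subsection 4.2 we apply the result to flows.

We use the tree contraction of Miller and Reif [16]. The repeated composition of planar relations resembles the method of Lueker, Megiddo and Ramachandran [15] for two variables per inequality. Our relations, however, need not be convex in the plane and may have curved boundaries.

### 4.1. Homogeneous systems on a tree

A *constraint* in this subsection is a homogeneous linear equation, weak inequality or strict inequality with integer coefficients.

**Definition 4.1** Fix a constant $c$. A *tree system* is a rooted tree in which each node $v$ has a vector of variables $y_v\in R^2$ and possibly some private variables. The node has at most $c$ constraints on its private variables, on $y_v$, and on the vectors $y_u$ of its children. These comprise at most $c$ scalar variables.

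**Theorem 4.2** *For every fixed $c$, one can decide in $\mathcal{NC}$ whether a tree system is feasible, and find a solution if it is.*

By Theorem 2.1, this fails with $R^3$ in place of $R^2$ unless $\mathcal P=\mathcal{NC}$.

A *relation* is a set $Q\subseteq R^2\times R^2$ defined by finitely many constraints. By Fourier–Motzkin elimination, the composition

$$QQ'=\{(y,z)\mid (y,m)\in Q\text{ and }(m,z)\in Q'\text{ for some }m\}$$

is again a relation. To keep the descriptions short, we record only the directions of $y$ and $z$.

Partition the plane into five convex *sectors*: the half-planes $y_1>0$ and $y_1<0$, the two open vertical rays, and the origin. The *slope* of $y$ is $y_2/y_1$ in the first two sectors and 0 in the others. The sector and the slope form the *direction* of $y$, which determines $y$ up to a positive factor. For sectors $\sigma,\nu$, let

$$Q^{\sigma\nu}(s)=\{\operatorname{slope}z\mid (y,z)\in Q,\ y\in\sigma,\ z\in\nu,\ \operatorname{slope}y=s\},$$

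and let $Q^{\sigma\nu}(J)=\bigcup_{s\in J}Q^{\sigma\nu}(s)$. We need two facts.

(a). If $J$ is an interval, then $Q^{\sigma\nu}(J)$ and $\{s\mid Q^{\sigma\nu}(s)\cap J\ne\emptyset\}$ are intervals, possibly empty. Indeed, the vectors of a sector with slope in $J$ form a convex set, and the slope is continuous on each sector. Both sets are thus continuous images of convex sets.

(b). $(QQ')^{\sigma\nu}(s)=\bigcup_\mu Q'^{\mu\nu}\big(Q^{\sigma\mu}(s)\big)$, where $\mu$ ranges over the sectors. Indeed, if the middle vectors of a pair in $Q$ and a pair in $Q'$ have the same direction, they can be made equal by scaling one pair.

A *surd* is $\pm\infty$ or a real number $(a+b\sqrt d)/e$ with integers $a,b,d,e$. Integer square roots are computable in $\mathcal{NC}$, so we keep rational surds in the form $a/e$. We never reduce fractions. A function is *simple* if it is a constant surd, or a nonconstant function $(as+b)/(a's+b')$ with integer coefficients.

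Compositions of simple functions are simple, and their values and one-sided limits at surds are surds. Two different simple functions agree at no more than two points, which are surds. These operations, and comparisons of surds, take a bounded number of integer operations. They are in $\mathcal{NC}$ and increase bit lengths by at most a constant factor.

**Definition 4.3** A *table* for $Q$ gives, for each $\sigma,\nu$, a sorted partition of the line into *pieces*. The pieces are points and open intervals with surd ends. On each piece, either $Q^{\sigma\nu}(s)$ is always empty, or it is always a nonempty interval whose ends are two specified simple functions with no pole in the piece. In the latter case the table also states, once for the whole piece, whether each end is included. The *size* of the table is its total number of pieces.

**Proposition 4.4** *Let $Q$ be a projection of a system with a bounded number of variables and constraints, whose coefficients have $\beta$ bits. A table for $Q$ of bounded size, with $O(\beta)$-bit numbers, can be computed in $\mathcal{NC}$.*

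*Proof:* Eliminate all variables except $y$ and $z$, and fix $\sigma,\nu$. The vectors of $\sigma$ with slope $s$ are the positive multiples of a vector $p(s)$. In the first two sectors $p(s)=\pm(1,s)$. In the others it is constant and we impose $s=0$. Define $q(t)$ in the same way for $\nu$. For the permitted $s$ and $t$, homogeneity shows that $t\in Q^{\sigma\nu}(s)$ exactly when $(\lambda p(s),q(t))\in Q$ for some $\lambda>0$.

Each condition now compares an expression $\lambda a(s)+b(t)$ with zero, where $a$ and $b$ are affine. Cut the $s$-axis so that all the functions $a$ have constant sign on each piece. Eliminating $\lambda$ on a piece leaves boundedly many comparisons of expressions $a_1(s)t+a_0(s)$ with zero, where $a_0$ and $a_1$ are affine. Cut further, so that their signs and the order of the functions $-a_0/a_1$ are constant. On each resulting piece, emptiness and the binding bounds on $t$ do not change. ∎

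**Proposition 4.5** *From tables for $Q$ and $Q'$ of sizes $N$ and $N'$, with $\beta$-bit numbers, one can compute in $\mathcal{NC}$ a table for $QQ'$ of size $O(N+N')$, with $O(\beta)$-bit numbers.*

*Proof:* Fix $\sigma,\nu$. For every sector $\mu$ and every piece $J$ of $Q'^{\mu\nu}$, the set of $s$ for which $Q^{\sigma\mu}(s)$ meets $J$ is an interval, by (a). Each end of this interval is an end of a piece of $Q^{\sigma\mu}$, or a point where a nonconstant function in that table equals an end of $J$. We find the two ends by examining all pieces in parallel.

Cut the $s$-axis at these ends, and at the ends of the pieces of all $Q^{\sigma\mu}$. This makes $O(N+N')$ pieces. It suffices to divide each of them, say $P$, a bounded number of times.

Fix $\mu$ and let $I(s)=Q^{\sigma\mu}(s)$. If $I(s)$ is empty on $P$, this sector contributes nothing. Otherwise $I(s)$ meets the same consecutive pieces $J_1,\dots,J_m$ of $Q'^{\mu\nu}$ for all $s\in P$. It therefore contains $J_2\cup\dots\cup J_{m-1}$.

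Consider a nonempty interval $H$ inside a piece on which the values of $Q'^{\mu\nu}$ are nonempty, with upper end $g$. The function $g$ is constant or strictly monotone there. The upper end of the interval $Q'^{\mu\nu}(H)$ is the value or limit of $g$ at the appropriate end of $H$. It is included exactly when the table includes $g$, and either $g$ is constant or $H$ contains that end. Lower ends are found in the same way.

Apply this rule to each of $J_2,\dots,J_{m-1}$. By (a), the image of their union is a single interval. It does not depend on $s$, and we obtain it by taking a minimum and a maximum.

Next let $J$ be $J_1$ or $J_m$. Cut $P$ so that the ends of $I(s)$ compare in a fixed way with the ends of $J$. Then $H=I(s)\cap J$ has simple ends, each always included or always excluded. By the rule above, the same holds for its image, unless that image is empty throughout.

By (b), $(QQ')^{\sigma\nu}(s)$ is now the union of at most 15 intervals with simple ends. By (a), this union is itself an interval. Boundedly many further cuts fix the order of all these ends, and hence determine its description. Every new number comes from the old ones by a bounded number of operations, apart from selecting minima and maxima. ∎

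*Proof of Theorem 4.2:* We shrink the tree while preserving feasibility. Some nodes become *tabulated*. Such a node $v$ has at most one child and stands for a relation between $y_v$ and the child's vector. If it has no child, the second vector is $0$. Each round has three steps.

1. Tabulate every untabulated node with at most one child, using Proposition 4.4.
2. Along each maximal path of tabulated nodes, pair consecutive nodes, leaving at most one unpaired. Merge each pair, using Proposition 4.5.
3. Delete every leaf $u$ whose parent is untabulated. If $Q$ is the relation of $u$, give the parent constraints saying that $(y_u,0)\in Q$, and make $y_u$ private to the parent.

In step 3, the set $\{y\mid(y,0)\in Q\}$ is empty or is a rational polyhedral cone in the plane with some faces removed. The table gives its interval of slopes in each sector, and the finite ends are rational. From these ends we obtain a bounded number of constraints that describe the set. An untabulated node receives constraints at most once from each child, so its system stays bounded in size.

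Suppose a round starts with $n>1$ nodes, of which $b$ have at least two children, and suppose it removes $\Delta$ nodes. The paths of step 2 contain $n-b$ nodes in total. More than $b$ of these paths end in leaves, and at most $b$ do not. A path of $m$ nodes loses at least $(m-1)/3$ nodes. If it ends in a leaf, it loses at least $\max(1,m/3)$. Thus $\Delta>b$ and $3\Delta\ge n-2b$, which gives $\Delta\ge n/5$.

After $O(\log n)$ rounds one node remains. We tabulate it if necessary, and its table decides feasibility. In each round, the largest table size and the largest bit length grow by at most a constant factor. Both therefore remain polynomial.

To find a solution, choose a feasible direction with rational slope at the root, and undo the rounds. We maintain directions for all current vectors $y_v$ such that each node can be satisfied by vectors with these directions.

To undo step 3, solve the parent's bounded system with the known directions imposed, and read off the directions of the deleted leaves. To undo a merge, use the two tables to find the middle slopes compatible with the two outer directions. In each sector they form an interval with rational or infinite ends, and one of these intervals is nonempty. Choose a point in it by a bounded number of operations on its ends. Again, bit lengths grow by a constant factor per round.

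Finally, solve the system of each original node with all directions imposed. The values of $y_v$ found at $v$ and at its parent differ by a positive factor, which we take to be 1 if both are zero. Scaling each local solution by the product of these factors along its path to the root makes all the local solutions agree. ∎

### 4.2. Applications to the flow problems

**Proposition 4.6** *Balanced Costs on digraphs of treewidth at most 2, and Fixed Forks on digraphs of treewidth at most 3, are in $\mathcal{NC}$ for arbitrary rational data.*

*Proof:* Let $k=2$ or $k=3$, respectively. For fixed $k$, a tree decomposition of width at most $k$ can be computed in logarithmic space when one exists [8]. Contract adjacent equal bags, so that adjacent bags share at most $k$ vertices, and root the tree. For each edge of the digraph, attach a new leaf, whose bag consists of its two ends, to a bag containing them.

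At each node, group the children by the intersections of their bags with the bag of the node. Hang each group from a new binary tree whose bags all equal that intersection. Every node now has at most $2^{k+1}$ children, and adjacent bags still share at most $k$ vertices.

Let $E_v$ be the set of edges represented in the subtree of node $v$. Let $\partial v$ be the set of vertices incident with an edge in $E_v$ and with an edge outside it. These vertices lie in the bags of both $v$ and its parent, so $|\partial v|\le k$. At the root this set is empty.

An edge $e$ contributes $x_e$ at its head and $-x_e$ at its tail. For Balanced Costs, the contributions are instead the vectors $\pm x_e(1,c_e)$. We introduce variables $\varepsilon_v(w)$ for the total contribution of $E_v$ at the vertex $w$.

When the conservation laws hold, $\varepsilon_v$ vanishes outside $\partial v$ and sums to zero. We restrict $\varepsilon_v$ to this linear space. Its dimension is at most $2(2-1)=2$ for Balanced Costs, and at most $3-1=2$ for Fixed Forks. Let $y_v$ consist of its coordinates, padded with zeros.

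At the leaf of an edge $e$, introduce a private variable $x_e\ge0$, and equate $\varepsilon_v$ with the contribution of $e$. At every other node, equate $\varepsilon_v$ with the sum of $\varepsilon_u$ over its children $u$. By induction, $\varepsilon_v$ is then the total contribution of $E_v$. Since it is zero at the root, these constraints express exactly the conservation laws.

It remains to express the forks. A fork of ratio 0 or 1 only requires $x_e=0$ on one branch. For any other fork $w$, a unit flow in the trunk gives the contributions $1,-\alpha,-(1-\alpha)$ at $w$, or their negatives. Call these the *shares* of its three edges.

If $w\in\partial u$, let $\theta_u(w)$ be the sum of the shares of its edges in $E_u$. These edges form a nonempty proper subset of the three, so $\theta_u(w)\ne0$. For any two siblings $u,u'$ with $w\in\partial u\cap\partial u'$, impose at their parent the constraint

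$$\varepsilon_u(w)/\theta_u(w)=\varepsilon_{u'}(w)/\theta_{u'}(w).$$

The fork condition implies these constraints. Conversely, they imply by induction that, for $w\in\partial u$, every edge of $E_u$ at $w$ contributes its share times $\varepsilon_u(w)/\theta_u(w)$. At the lowest node containing all three edges, these multipliers are equated, and this is the fork condition.

After clearing denominators, we have a tree system. For each edge $e$ in parallel, replace $x_e\ge0$ by $x_e>0$ and apply Theorem 4.2. ∎

*Proof of Theorem 1.4:* Propositions 3.1–3.3 give the hard cases. After Proposition 4.6, three easy cases remain.

If Balanced Costs has at most two costs, the conservation laws say that the flow on the edges of each cost is a circulation by itself. We need only find a directed cycle whose edges all have the same cost.

If all fork ratios are 0 or 1, we delete the branches that must carry no flow and look for a directed cycle. Directed cycles can be found in $\mathcal{NC}$.

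For Fixed Ratios on a forest, conservation says that $x_{uv}=x_{vu}$, where a missing edge has flow zero. So all conditions are ties or bounds. In each connected class of tied edges, use a spanning tree of the ties to write $x_e=\gamma_e\lambda$ with $\gamma_e>0$. The other conditions confine $\lambda$ to a closed interval. A solution exists exactly when all these intervals are nonempty and one of them contains a positive number. All of this is computable in $\mathcal{NC}$. ∎

## 5. Linear Programming reduces to the flow problems in linear time

The strongly polynomial reduction of [3] works over the reals, but calls the flow algorithm polynomially many times. Over the rationals one call on an instance of linear size is enough, so the exponent of a polynomial bound on the number of operations is preserved.

The proof mostly combines known ideas. Koene [13] represented linear programs by networks with proportional splitting, and Adler and von Stengel [1] use a similar bound $M$ in their reduction to a single game. Ding, Kyng and Zhang [5] give a nearly linear reduction to two-commodity flow for polynomially bounded programs.

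**Proposition 5.1** *Let $Ax=b$, $x\ge0$ have $N$ nonzero entries, given as fractions of integers, and suppose $A$ has no zero row or column. With $O(N)$ arithmetic operations on numbers of polynomial length, one can build an instance of any of Problems 1.1–1.3 that has $O(N)$ edges and is solvable exactly when the system is. No planarity or width bound is claimed for this instance.*

*Proof:* Clear the denominators in each row. Let $n$ be the number of variables, and put $M=n\prod_i\big(|b_i|+\sum_j|A_{ij}|\big)$. By Cramer's rule, a feasible system has a solution with $\sum_jx_j\le M$. Feasibility is thus equivalent to the existence of a nonzero $(x,g,h)\ge0$ with
$$Ax-hb=0,\qquad \sum_jx_j+g-Mh=0.$$
Append the negative of the sum of these equations, so that every column sums to zero.

Take an ordinary vertex for each row. For each column, a chain of in-forks collects flow from the rows with negative entries, and a chain of out-forks distributes it to the rows with positive entries. The ratios are chosen so that these flows are proportional to the absolute values of the entries. Conservation at the row vertices is then the homogeneous system. After subdividing all edges we have an instance of Fixed Forks, which the last replacement in Proposition 3.1 makes bipartite. Writing each fork as two ties, with bounds 0 and 1, gives Fixed Ratios.

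For Balanced Costs, label the ends of the edges of the fork instance. At a fork, label the trunk 0, the $\alpha$-branch $1-\alpha$, and the other branch $-\alpha$. At an ordinary vertex use the label 0. Balancing the labels at a fork is exactly the fork condition.

An edge with two equal labels receives that cost. An edge with tail label $c$ and head label $c'\ne c$ becomes a path with costs $c,(c+c')/2,c'$. Its first inner vertex receives an edge of cost $c'$ from a common hub, and its second inner vertex sends an edge of cost $c$ to the hub. Balance at these two vertices says that the path carries $\xi,2\xi,\xi$ and each hub edge carries $\xi$, for some $\xi\geq0$. The hub is balanced whenever all the other vertices are. ∎

## References

[1] I. Adler and B. von Stengel. Simplified equivalence of linear programming and zero-sum games. arXiv:2612.00930, 2026.

[2] Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich. Small extended formulations for cyclic polytopes. arXiv:1401.8138, 2014.

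[3] E. Cohen and N. Megiddo. Algorithms and complexity analysis for some flow problems. *Algorithmica*, 11:320–340, 1994.

[4] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. arXiv:2002.07745, 2020.

[5] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.

[6] D. P. Dobkin, R. J. Lipton, and S. P. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.*, 8:96–97, 1979.

[7] S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. arXiv:2011.05365, 2020.

[8] M. Elberfeld, A. Jakoby, and T. Tantau. Logspace versions of the theorems of Bodlaender and Courcelle. In *Proc. 51st IEEE FOCS*, pages 143–152, 2010.

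[9] T. Hagerup, J. Katajainen, N. Nishimura, and P. Ragde. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. *J. Comput. System Sci.*, 57:366–375, 1998.

[10] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Facets of Combinatorial Optimization*, pages 77–100. Springer, 2013.

[11] H. J. Karloff and W. L. Ruzzo. The iterated mod problem. *Inform. and Comput.*, 80:193–204, 1989.

[12] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, 1972.

[13] J. Koene. *Minimal cost flow in processing networks, a primal approach.* CWI Tract 4, Amsterdam, 1983.

[14] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[15] G. S. Lueker, N. Megiddo, and V. Ramachandran. Linear programming with two variables per inequality in poly-log time. *SIAM J. Comput.*, 19:1000–1010, 1990.

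[16] G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In *Proc. 26th IEEE FOCS*, pages 478–489, 1985.

[17] J. von Neumann. Various techniques used in connection with random digits. *NBS Appl. Math. Ser.*, 12:36–38, 1951.

[18] OpenAI. Preprint on strongly polynomial linear programming, 2026. Cited as described in [14].
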